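# The Sample Cost of Debiasing an Augmented Best Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the equilibrium seeking scheme of Huang and Hu, each player uses sampled scenarios to approximate an augmented best response, which is the proximal point of an expected convex cost on a box. We ask how many scenarios a randomized sequential solver needs, on average, to achieve bias $\delta$ and root-mean-square error $\sigma$. We work in normalized units with $\delta\le\sigma\le 1/64$. For subgradients with bounded second moment, the worst-case answer is $\Theta(\sigma^{-2}\log^2(e\sigma/\delta))$. Multilevel Monte Carlo is therefore optimal, including its logarithms. Now suppose that the response is a known Lipschitz function of the mean of a bounded statistic. If this function has a fixed number of smooth pieces and $\sigma$ is small relative to their curvature, a new solver needs only one logarithm, and a single face of the box makes that logarithm necessary. If its derivative has modulus of continuity $\omega$, exact unbiasedness at finite worst-case cost is possible precisely when $\omega$ satisfies the Dini condition. Finally, for general convex costs, solvers with bounded errors need $\Theta(1/\delta)$ scenarios. In the i.i.d. sampling model, this answers a question of Asi et al. in the negative.

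## I. Introduction

Best-response methods for stochastic games ask each player to minimize an expected cost at every iteration. The expectation is available only through samples, so the minimization is inexact [1], [2]. In the Douglas–Rachford scheme of Huang and Hu [1], a player minimizes an augmented cost over a box by taking $T^{(k)}$ projected stochastic subgradient steps. Convergence is proved when $\sum_k\gamma^{(k)}/\sqrt{T^{(k)}}<\infty$, where $\gamma^{(k)}$ is the relaxation parameter. Their experiment with a constant $T^{(k)}$ stalls.

This condition treats the whole error of the solver as systematic. Relaxation can average out a zero-mean error, whereas a bias accumulates. It is therefore natural to ask what removing the bias costs, and whether the box, which [1] introduces to make the subproblem cheap, contributes to that cost.

The available upper bounds come from multilevel Monte Carlo [3], [4]. Blanchet, Glynn and Pei [5] construct unbiased estimators of smooth functions of means and of regular optimizers. Giles and Goda [6] treat maxima of conditional means when near-ties are unlikely. The closest work is that of Asi, Carmon, Jambulapati, Jin and Sidford [7]. They estimate the minimizer of a nonsmooth strongly convex function with bias $\delta$ and root-mean-square error $\sigma\ge\delta$, using $O(\sigma^{-2}\log^2(1/\delta))$ samples on average. They leave open whether such an estimator can be bounded with high probability [7, Sec. 1.5].

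Less is known about lower bounds. For deterministic sample sizes, nondifferentiability obstructs unbiased estimation [8], and reducing an unremovable bias drives up the variance [9]. For random sample sizes and outputs in $\{0,1\}$, the theory of Bernoulli factories relates running time to smoothness [10], [11]. It also gives an inverse-linear cost for linear functions that approach the end of the output range [12]. Multilevel estimators have both random sample sizes and large outputs, so these results do not determine their cost. We know of no earlier lower bound for the problem of [7] beyond the classical $\sigma^{-2}$.

Our contributions are as follows. First, we prove that both logarithmic factors of the multilevel method are necessary, already for one decision variable and a two-valued price. Second, for responses that are smooth functions of a mean, we determine the cost for every modulus of continuity of the derivative. Third, for responses with finitely many smooth pieces, we construct a solver that saves one logarithm without any assumption on near-ties, and we show that the other cannot be saved. This case includes the subproblems of both numerical examples in [1]. Fourth, we rule out the bounded estimator sought in [7]. All the results concern one best response. They are not lower bounds for computing an equilibrium by other means.

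Sec. II formulates the problem, and Sec. III presents the new solver. Sec. IV states the complexity bounds, and Sec. V applies them to the games in [1]. Sec. VI concludes. The proofs are in the Appendix.

*Basic Notations:* Norms are Euclidean, and $\mathrm{Pj}_S$ is the projection onto $S$. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which do not depend on any dimension. We write $x_+=\max\{x,0\}$ and $D_h^2f(u)=f(u+h)-2f(u)+f(u-h)$. When $\delta=0$, we read $\log(e\sigma/\delta)$ as $+\infty$.

## II. Problem Formulation

### A. Augmented Best Responses and Inexact Solvers

In a major iteration of [1, Alg. 1], a player freezes its estimates of the other decisions. It then minimizes, over a box $\mathcal B$, its expected cost plus a known linear term and a proximal term with step $\tau$. We absorb the linear term into the proximal center. If $G^2$ bounds the second moment of the subgradients, we measure lengths in units of $\tau G$. The response becomes

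$$
y^*=\operatorname*{argmin}_{v\in\mathcal B}\Big\{\mathbb E\,J(v;\xi)+\tfrac12\|v-w\|^2\Big\},\tag{1}
$$

where $\mathcal B$ and $w$ are known.

**Assumption 1.** *(Convex Scenario Costs)* The box $\mathcal B\subset\mathbb R^n$ is nonempty and compact. The cost $J(v;\xi)$ is convex in $v$ and integrable in $\xi$. It has a measurable subgradient $g(v;\xi)$ with $\mathbb E\|g(v;\xi)\|^2\le1$ for all $v\in\mathcal B$.

Let $\mathcal G$ denote the class of these instances, over all dimensions.

**Definition 1.** A *solver* has an independent random seed and observes i.i.d. scenarios $\xi_1,\xi_2,\dots$. At an almost surely finite stopping time $N$, it returns a point $\hat y\in\mathbb R^n$. It is *$(\sigma,\delta)$-accurate* on a class if, on every instance of the class,

$$
\mathbb E\|\hat y-y^*\|^2\le\sigma^2,\qquad \|\mathbb E\hat y-y^*\|\le\delta .
$$

Its *cost* is the supremum of $\mathbb EN$ over the class. We write $\mathcal C_{\mathcal F}(\sigma,\delta)$ for the infimum of the costs of $(\sigma,\delta)$-accurate solvers on $\mathcal F$.

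The solver may inspect the entire function $J(\cdot;\xi_t)$, and its output may lie outside $\mathcal B$. Only scenarios are counted.

### B. Responses Determined by a Mean

In many games, the distribution of $\xi$ enters (1) only through finitely many expectations. The following assumption describes this situation and is used in place of Assumption 1.

**Assumption 2.** *(Mean Model)* A known statistic $Z=Z(\xi)$ takes values in a closed convex subset $\Theta$ of a Euclidean unit ball. For a known 1-Lipschitz map $\phi:\Theta\to\mathbb R^n$, we have $y^*=\phi(\theta)$ with $\theta=\mathbb EZ$. The law of $Z$ is unknown.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(t)/t$ is nonincreasing. We consider two classes of mean models.

- **Smooth responses, $\mathcal S_\omega$.** The map $\phi$ is differentiable, and $\|D\phi(z)-D\phi(z')\|\le\omega(\|z-z'\|)$ for $z\ne z'$.
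- **Piecewise smooth responses, $\mathcal P_{K,M}$.** There are known 1-Lipschitz maps $\phi_1,\dots,\phi_K$ on $\Theta$, with $M$-Lipschitz derivatives, such that $\phi(z)\in\{\phi_1(z),\dots,\phi_K(z)\}$ for every $z$.

The lower bounds use two scalar families. In both, $w=0$, the scenario is $Z=\xi\in\{-1,1\}$, and the only unknown is $\theta=\mathbb E\xi\in[-\frac12,\frac12]$. The first has a linear cost:

$$
\mathcal B=[0,1],\qquad J(v;\xi)=-\xi v,\qquad y^*=\theta_+ .\tag{2}
$$

The second has a known convex term $c$, constructed in Appendix C:

$$
\mathcal B=[-\tfrac12,\tfrac12],\qquad J(v;\xi)=c(v)-\tfrac12\xi v .\tag{3}
$$

## III. A Lazy Active-Set Scheme

We first recall the multilevel construction [3], [4]. Suppose that random vectors $\Delta_0,\dots,\Delta_L$ can be generated at expected costs $C_0,\dots,C_L$. Let $V_0$ be the variance of $\Delta_0$, and let $V_j=\mathbb E\|\Delta_j\|^2$ for $j\ge1$. Choose an integer $m_0\ge1$ and real numbers $m_j>0$. Draw independent Poisson variables $P_j$ with means $m_j$, and form

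$$
\hat y=\frac1{m_0}\sum_{i=1}^{m_0}\Delta_{0,i}+\sum_{j=1}^L\frac1{m_j}\sum_{i=1}^{P_j}\Delta_{j,i}\tag{4}
$$

from independent copies $\Delta_{j,i}$ of $\Delta_j$. Then

$$
\mathbb E\hat y=\sum_j\mathbb E\Delta_j,\qquad \operatorname{Var}\hat y=\sum_j\frac{V_j}{m_j},\qquad \mathbb EN=\sum_jm_jC_j .\tag{5}
$$

Usually $\Delta_j$ compares the empirical responses at two sample sizes. Near a kink, the empirical active set keeps changing, and every level contributes to the variance. For $\mathcal P_{K,M}$, we instead retain one piece until a sequential test rejects it.

Fix positive integers $n_0$ and $Q$, and put

$$
n_j=4^jn_0,\qquad \epsilon_j=4/\sqrt{n_j},\qquad d_\kappa(z)=\tfrac12\|\phi_\kappa(z)-\phi(z)\| .
$$

A *level-$j$ mean* is the average of $n_j$ fresh observations of $Z$.

> **Algorithm 1: Lazy Level-$j$ Correction**
>
> **Draw$(i)$:** Take a level-$i$ mean $\bar Z$. Return a uniformly random element of the nonempty set $\{\kappa:d_\kappa(\bar Z)\le\epsilon_i\}$.
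>
> **Test$(i,\kappa)$:** Take level-$i$ means one at a time. A mean $\bar Z$ votes for $\kappa$ if $d_\kappa(\bar Z)\le2\epsilon_i$, and against it otherwise. Accept as soon as the votes for $\kappa$ outnumber those against it. Reject if this has not happened after $Q$ votes.
>
> 1. Set $\kappa_0=\mathrm{Draw}(0)$. If $j=0$, return $\Delta_0=\phi_{\kappa_0}(\bar Z)$ for a new level-$0$ mean $\bar Z$.
> 2. For $i=1,\dots,j$, set $\kappa_i=\kappa_{i-1}$ if $\mathrm{Test}(i,\kappa_{i-1})$ accepts, and $\kappa_i=\mathrm{Draw}(i)$ otherwise.
> 3. Take four level-$(j-1)$ means $\bar Z_1,\dots,\bar Z_4$, with average $\bar Z$. Return
> $$\Delta_j=\phi_{\kappa_j}(\bar Z)-\tfrac14\textstyle\sum_{l=1}^4\phi_{\kappa_{j-1}}(\bar Z_l).$$

The test is deliberately asymmetric. It accepts an adequate piece after a constant expected number of votes, so long tests are mostly confined to the few levels where the piece has to change. The antithetic difference in Step 3 is standard [5], [6], and adaptive inner sample sizes appear in [13]. Choosing uniformly among surviving candidates to limit the number of switches is an idea from online algorithms [14].

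## IV. Sample Complexity Analysis

### A. A General Inequality for Sequential Solvers

Consider either (2) or (3), and define

$$
\ell_{\theta,t}=\prod_{i\le t}(1+\theta\xi_i),\qquad W_{\theta,t}=\partial_\theta\log\ell_{\theta,t},\qquad R_{\theta,t}=\big(W_{\theta,t}^2+t\big)^{1/2}.
$$

We omit the time index when $t=N$. The sequential Cramér–Rao inequality [15] bounds the slope of the mean output of a solver. The next lemma bounds its second differences in a form that can be summed over scales.

**Lemma 1.** *Let $h>0$ and $I=\{u-h,u,u+h\}\subset[-\frac12,\frac12]$. Suppose that $\mathbb E_\theta|\hat y|$ and $\mathbb E_\theta N$ are finite for $\theta\in I$, and put $m(\theta)=\mathbb E_\theta\hat y$. Then $\mathbb E_\theta R_\theta^2\le\frac73\mathbb E_\theta N$ for $\theta\in I$, and*

$$
|D_h^2m(u)|\le600\sum_{\theta\in I}\mathbb E_\theta\big[\,|\hat y|\min\{1,h^2R_\theta^2\}\big].\tag{6}
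$$

*Proof.* See Appendix A.

After division by $h$, the weight in (6) is $\min\{1/h,hR_\theta^2\}$, which is concentrated near $h=1/R_\theta$. One run can thus correct the nonlinearity of the response at essentially one scale.

### B. Solvers with Bounded Variance

In Theorems 1–3, we assume $0<\sigma\le1/64$ and $0\le\delta\le\sigma$.

**Theorem 1.** *For general convex costs,*

$$
\mathcal C_{\mathcal G}(\sigma,\delta)\asymp\sigma^{-2}\log^2(e\sigma/\delta).
$$

*The upper bound uses one subgradient per scenario. The lower bound holds on the family (3) for a single convex function $c$ with a 1-Lipschitz derivative, independent of $\sigma$ and $\delta$. On that family, every exactly unbiased solver has infinite variance or infinite $\mathbb E_\theta N$ at some $\theta$.*

*Proof.* See Appendices B and C.

**Remark 1.** The upper bound is that of [7], with the coarsest level moved to accuracy $\sigma$. The new part is the lower bound. For $\sigma>1/64$ and $\delta$ below an absolute constant, inequality (11) in its proof also gives a cost $\gtrsim\sigma^{-2}\log^2(1/\delta)$. The basic estimator of [7], whose variance and cost are each $O(\log(1/\delta))$, therefore has the optimal product.

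**Theorem 2.** *For every modulus $\omega$ with $\omega(0+)=0$,*

$$
\mathcal C_{\mathcal S_\omega}(\sigma,\delta)\asymp\sigma^{-2}\Big(1+\int_\delta^\sigma\frac{\omega(t)}t\,dt\Big)^2 .
$$

*In particular, $\mathcal C_{\mathcal S_\omega}(\sigma,0)$ is finite if and only if $\int_0^1\omega(t)\,dt/t<\infty$. The lower bound holds on the family (3) with a twice continuously differentiable $c$.*

*Proof.* See Appendices B and C.

Theorem 2 locates the limit of the smooth debiasing method of [5]. Even a continuous Hessian and an inactive box do not guarantee an unbiased solver with finite cost and variance.

**Theorem 3.** *If $K\ge2$ and $M\sigma\le1$, then*

$$
\sigma^{-2}\log(e\sigma/\delta)\ \lesssim\ \mathcal C_{\mathcal P_{K,M}}(\sigma,\delta)\ \lesssim\ \sigma^{-2}\log(e\sigma/\delta)\,\log K .
$$

*For $\delta>0$, the upper bound is attained by (4) with Algorithm 1. The lower bound holds on the family (2).*

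*Proof.* See Appendix D.

In (2), the cost is linear, so the logarithm comes entirely from one face of the box. Nevertheless, this kink is cheaper than some differentiable responses. For example, if $\omega(t)=\log^{-1/4}(e/t)$ on $(0,1]$ and $\sigma$ is fixed, the cost in Theorem 2 grows like $\log^{3/2}(1/\delta)$.

### C. Solvers with Bounded Errors

The estimator (4) occasionally returns very large values. The next theorem shows that this is unavoidable at logarithmic cost.

**Theorem 4.**

*(i) For $0<\delta\le1/16$, there is a solver on $\mathcal G$ with bias at most $\delta$, cost $\lesssim1/\delta$, and $\|\hat y-y^*\|\le4$ almost surely.*

*(ii) Let $\sigma>0$, $B\ge1$, $\delta,\eta\ge0$ and $0<\delta+\sigma\sqrt\eta\le1/16$. Suppose that a solver is $(\sigma,\delta)$-accurate on (2), and that $\mathbb P_\theta(|\hat y-y^*|>B)\le\eta$ for all $\theta$. Then its cost is*

$$
\gtrsim\frac1{B(\delta+\sigma\sqrt\eta)} .
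$$

*Proof.* See Appendix E.

Taking $B=4$ and $\eta=0$ shows that (i) is optimal. If $\eta$ is any fixed positive power of $\delta$, part (ii) shows that $B$, $\sigma$ and the cost cannot all be polylogarithmic in $1/\delta$. This answers the question in [7] for solvers that access the cost through i.i.d. samples.

## V. Case Studies

We apply the results to the two games in [1, Sec. V], treating the scenario distributions as unknown.

### A. Nash–Cournot Distribution Game

With the estimates frozen, the cost of a firm is $c(v)-Z^Tv$, where $Z$ is a bounded price perturbation. Choose units in which $\|Z\|\le1$. The known function $c$ is a convex quadratic plus positive multiples of $s^2/(1+s)$, with $s$ a coordinate of $v$. Take the box inside the nonnegative orthant, and extend these terms by $s^2$ for $s<0$. Then $c$ is convex on $\mathbb R^n$, and its Hessian is $M$-Lipschitz for some $M$.

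For each face $F$ of the box, let $\phi_F(z)$ minimize $c(v)-z^Tv+\frac12\|v-w\|^2$ over the affine hull of $F$. This map is 1-Lipschitz. On the free coordinates, its derivative is the inverse of the corresponding block of $I+\nabla^2c(\phi_F(z))$, and is therefore $M$-Lipschitz.

The response $\phi(z)$ is also 1-Lipschitz. It equals $\phi_F(z)$ for the face whose relative interior contains it. Thus $K\le3^n$, and Theorem 3 gives a cost $\lesssim n\sigma^{-2}\log(e\sigma/\delta)$ when $M\sigma\le1$. We do not claim that Draw can be implemented in polynomial time.

### B. Assembly Game with the Two-Stage Model

Suppose first that demand has a known finite range, as in the simulations of [1], and that the base prices are bounded. Let $Z$ consist of these prices and the indicators of the demand values.

Subdivide the box into a polyhedral complex on whose cells all the recourse functions are affine. On each cell, of any dimension, the augmented objective is a strongly convex quadratic whose linear term is affine in $\theta$. Its minimizer over the affine hull of the cell is affine in $\theta$. The response is a continuous selection of these finitely many maps, so it is Lipschitz. After rescaling, Theorem 3 applies with $M=0$ and gives one logarithm, with a constant that depends on the game.

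A general demand distribution can require both logarithms, even with one product. Let $c$ be the function of Theorem 1. Take $x\in[0,1]$, proximal center $\frac12$, and the cost

$$
\tfrac12(1-\xi)x-\min\{x,D\}.
$$

Here $D\in[0,1]$ is independent of $\xi$, with $\mathbb P(D\le x)=c'(x-\frac12)+\frac12$ for $0\le x<1$. The expected cost has derivative $c'(x-\frac12)-\theta/2$, so this is a translate of (3). The demand samples carry no information about $\theta$ and can be absorbed into the seed. The lower bound of Theorem 1 therefore applies.

## VI. Conclusion and Future Directions

We have determined how the sample cost of one augmented best response depends on its bias and mean-square error. General convex costs require two logarithms. Mean models with a fixed number of smooth pieces require one, and smooth mean models are governed by a Dini integral. Requiring bounded errors raises the cost to order $1/\delta$.

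We have not determined the optimal dependence on $K$ in Theorem 3. It would also be useful to implement the lazy scheme without enumerating the pieces, and to find the cost when every output must lie in the player's local feasible set.

## Appendix

### A. Proof of Lemma 1

Under $\mathbb P_\theta$, the increments $\xi_i/(1+\theta\xi_i)$ of $W_{\theta,t}$ have mean zero and variance $1/(1-\theta^2)\le\frac43$. Wald's second identity gives $\mathbb E_\theta R_\theta^2\le\frac73\mathbb E_\theta N$.

For $|s|\le\frac12$, we have $-4t\le\partial_sW_{s,t}\le0$. Fix $\theta\in I$ and suppose that $hR_{\theta,t}\le1$. For $s\in[u-h,u+h]$, concavity of the log-likelihood gives

$$
\ell_{s,t}\le e^{2h|W_{\theta,t}|}\ell_{\theta,t}\le e^2\ell_{\theta,t}.\tag{7}
$$

Moreover, $|W_{s,t}|\le|W_{\theta,t}|+8ht\le9R_{\theta,t}$. Hence

$$
|\partial_s^2\ell_{s,t}|=\ell_{s,t}\,|W_{s,t}^2+\partial_sW_{s,t}|\le81e^2R_{\theta,t}^2\ell_{\theta,t}\le600R_{\theta,t}^2\ell_{\theta,t}.
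$$

At time $N$, put $\bar\ell=\sum_{\theta\in I}\ell_\theta$ and $S=(\ell_{u+h}-2\ell_u+\ell_{u-h})/\bar\ell$. We always have $|S|\le2$. Together with the last display, this yields

$$
|S|\le600\min\{1,h^2R_\theta^2\}\quad\text{for each }\theta\in I.\tag{8}
$$

The likelihood ratio identity for stopping times gives $m(\theta)=\mathbb E_0[\hat y\ell_\theta]$. Therefore

$$
D_h^2m(u)=\mathbb E_0[\hat yS\bar\ell]=\sum_{\theta\in I}\mathbb E_\theta[\hat yS].
$$

Applying (8) to each summand, with its own $\theta$, proves (6). ∎

### B. Proof of the Upper Bounds in Theorems 1 and 2

**A subgradient solver.** Let $f=\mathbb EJ(\cdot;\xi)$. On $\mathcal B$, it has subgradients $\mathbb Eg(v;\xi)$ of norm at most one. The supremum of the corresponding affine minorants extends $f$ to a 1-Lipschitz convex function on $\mathbb R^n$. Optimality in (1) therefore provides a subgradient $s$ at $y^*$ such that $\|s\|\le1$ and

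$$
y^*=\mathrm{Pj}_{\mathcal B}\big[y^*-\alpha(s+y^*-w)\big]\quad\text{for all }\alpha>0 .
$$

Taking $\alpha=1$ gives $\|\mathrm{Pj}_{\mathcal B}(w)-y^*\|\le1$.

Consider the following variant of the subroutine in [1]:

$$
v_1=\mathrm{Pj}_{\mathcal B}(w),\qquad v_{t+1}=\mathrm{Pj}_{\mathcal B}\big[v_t-t^{-1}(g(v_t;\xi_t)+v_t-w)\big].
$$

Nonexpansiveness of the projection gives

$$
t\|v_{t+1}-y^*\|\le\|(t-1)(v_t-y^*)-(g(v_t;\xi_t)-s)\|.
$$

After squaring, the cross term has nonpositive expectation by monotonicity of subgradients. Thus $t^2\mathbb E\|v_{t+1}-y^*\|^2\le(t-1)^2\mathbb E\|v_t-y^*\|^2+4$. With $Y(t)=v_{t+1}$, we obtain

$$
\mathbb E\|Y(t)-y^*\|^2\le4/t.\tag{9}
$$

For $\delta>0$, set $L=\lceil\log_2(4\sigma/\delta)\rceil$ and $n_j=4^j\lceil\sigma^{-2}\rceil$.

**Theorem 1.** Take $\Delta_0=Y(n_0)$ and $\Delta_j=Y(n_j)-Y(n_{j-1})$, with both terms from one run. By (9), $V_j\le36\cdot4^{-j}\sigma^2$, and the bias of (4) is at most $\delta/2$. With $m_j=72(L+1)4^{-j}$, formula (5) gives variance at most $\sigma^2/2$ and cost $\lesssim\sigma^{-2}L^2$.

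**Theorem 2.** Take $\Delta_0=\phi(\bar Z)$ and $\Delta_j=\phi(\bar Z)-\frac14\sum_l\phi(\bar Z_l)$, with the means as in Algorithm 1. The expectations telescope, and the bias is at most $n_L^{-1/2}\le\delta/2$.

Put $t_l=\|\bar Z_l-\bar Z\|$ and $\sigma_j=2^{-j}\sigma$. Since $Z$ is bounded, $\mathbb Et_l^4\lesssim n_j^{-2}\le\sigma_j^4$. In the Taylor expansion about $\bar Z$, the linear terms cancel, so

$$
\|\Delta_j\|\le\tfrac14\sum_lt_l\,\omega(t_l)\le\tfrac14\,\omega(\sigma_j)\sum_lt_l(1+t_l/\sigma_j).
$$

Hence $V_j\lesssim\sigma_j^2\omega(\sigma_j)^2$, while $V_0\le\sigma^2$. Let

$$
H=1+\sum_{j=1}^L\omega(\sigma_j)\lesssim1+\int_\delta^\sigma\frac{\omega(t)}t\,dt .
$$

Choose $m_0=\lceil AH\rceil$ and $m_j=m_0\,\omega(\sigma_j)4^{-j}$, where $A$ is a large absolute constant. By (5), the variance is at most $\sigma^2/2$ and the cost is $\lesssim\sigma^{-2}H^2$.

If $\delta=0$ and the integral converges, take $L=\infty$. Since $\sum_jm_j<\infty$, only finitely many corrections are generated almost surely. The sum (4) converges in $L^2$, and its mean is $y^*$. ∎

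### C. Proof of the Lower Bounds in Theorems 1 and 2

Let $\omega$ be a modulus. For Theorem 1, take $\omega\equiv1$.

**The cost function.** Put $h_j=5^{-j}$. Let $\mathcal K\subset[-\frac14,\frac14]$ be the Cantor set of sums $\theta=\sum_{j\ge1}a_jh_j$ with digits $a_j\in\{-1,0,1\}$. On $\mathcal K$, define

$$
\psi(\theta)=\sum_{j\ge1}a_j^2\,h_j\,\omega(h_j).
$$

If two digit sequences first differ at $j$, their sums are at a distance $t\ge h_j/2$. Their values of $\psi$ differ by at most

$$
\tfrac54h_j\omega(h_j)\le\min\{\tfrac52t,\ 5t\,\omega(t)\}.
$$

Interpolate across each gap of $\mathcal K$ by a rescaled copy of $3s^2-2s^3$, and extend $\psi$ by constants outside $[-\frac14,\frac14]$. The resulting function is $\frac{15}4$-Lipschitz, and $\psi(0)=0$.

On a gap of length $t$, we have $|\psi''|\le30\,\omega(t)/t$, and $\psi'$ vanishes at both ends. Since $\omega(t)/t$ is nonincreasing, $\psi'$ has modulus $30\omega$ on each gap. Extended by zero to $\mathcal K$, it has modulus $60\omega$ on $\mathbb R$. The set $\mathcal K$ is null, so $\psi$ is the integral of this extension. In particular, $\psi\in C^1$ when $\omega(0+)=0$.

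Define

$$
\phi(\theta)=\tfrac38\theta+\tfrac1{60}\psi(\theta),\qquad c'(v)=\tfrac12\phi^{-1}(v)-v,\qquad c(0)=0.
$$

The slopes of $\phi$ lie in $[\frac14,\frac12]$, so those of $c'$ lie in $[0,1]$. Thus $c$ is convex, $|c'(v)|\le|v|$, and (3) satisfies Assumption 1. The optimality condition $c'(v)-\theta/2+v=0$ gives $y^*=\phi(\theta)$. When $\omega(0+)=0$, the family belongs to $\mathcal S_\omega$ and $c\in C^2$.

**The classical bound.** Consider a $(\sigma,\delta)$-accurate solver with finite cost $C$, on either (2) or (3). Put $\theta=32\sigma\le\frac12$. The response is $0$ at the parameter $0$, and at least $8\sigma$ at $\theta$. By Chebyshev's inequality, the probabilities of $\{\hat y\ge4\sigma\}$ under these two parameters differ by at least $7/8$. Pinsker's inequality and Wald's identity give

$$
1\le-\tfrac12\log(1-\theta^2)\,\mathbb E_0N\le\theta^2C,\qquad\text{so}\qquad \sigma\sqrt C\ge\tfrac1{32}.\tag{10}
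$$

**Summing over scales.** Suppose that $\delta>0$, and let $\mathcal I=\{j\ge1:\delta\le h_j\le\sigma\}$. Draw the digits $a_j$, $j\in\mathcal I$, independently and uniformly, and set the other digits to zero. Below, $\mathbb E$ includes this random choice of $\theta$. Since $|\phi(\theta)|\le\sigma$, we have $\mathbb E\hat y^2\le4\sigma^2$.

Fix $j\in\mathcal I$ and all the digits except $a_j$. The three possible parameters have the form $u-h_j,u,u+h_j$, and $D^2_{h_j}\phi(u)=h_j\omega(h_j)/30$. Replacing $\phi$ by $m$ changes this second difference by at most $4\delta$. Apply Lemma 1, divide by $h_j$, and average over the other digits:

$$
\frac{\omega(h_j)}{30}-\frac{4\delta}{h_j}\le1800\,\mathbb E\big[\,|\hat y|\min\{h_j^{-1},h_jR_\theta^2\}\big].
$$

The law on the right is the same for every $j$. Summing two geometric series shows that $\sum_j\min\{h_j^{-1},h_jR^2\}\le\frac52R$ for every $R\ge0$. Also, $\sum_{j\in\mathcal I}4\delta/h_j\le5$. Consequently,

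$$
\frac1{30}\sum_{j\in\mathcal I}\omega(h_j)-5\le4500\,\mathbb E\big[|\hat y|R_\theta\big]\lesssim\sqrt{\mathbb E\hat y^2\;\mathbb EN}\lesssim\sigma\sqrt C.\tag{11}
$$

This inequality does not require $\sigma\le1/64$.

Monotonicity of $\omega$ gives

$$
\sum_{j\in\mathcal I}\omega(h_j)\ge\frac1{\log5}\int_\delta^\sigma\frac{\omega(t)}t\,dt-1 .
$$

Using (10) to absorb the additive constants proves both lower bounds. The case $\delta=0$ follows by letting $\delta\downarrow0$.

**The last assertion of Theorem 1.** Suppose that an unbiased solver has $\mathbb E_\theta[\hat y^2+N]<\infty$ for every $\theta$. This quantity equals $\mathbb E_0[(\hat y^2+N)\ell_\theta]$, so it is lower semicontinuous in $\theta$ by Fatou's lemma. By Baire's theorem, it is bounded on a subset of $\mathcal K$ obtained by fixing finitely many leading digits.

Repeat the derivation of (11) with these digits fixed, $\delta=0$, and $\mathcal I$ any finite set of later indices. The left side grows with $|\mathcal I|$, whereas $\mathbb E\hat y^2\,\mathbb EN$ stays bounded. This is a contradiction. ∎

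### D. Proof of Theorem 3

It suffices to consider $\delta>0$.

**Lower bound.** Consider a $(\sigma,\delta)$-accurate solver with finite cost on (2), and put $R_*=\max_{t\le N}R_{0,t}$. Doob's inequality gives $\mathbb E_0R_*^2\le5\mathbb E_0N$.

Fix $h\in[8\delta,\sigma]$, and use the notation of Appendix A with $u=0$. Then $D_h^2m(0)\ge h-4\delta\ge h/2$. The Cauchy–Schwarz inequality gives

$$
h^2/4\le\mathbb E_0[\hat y^2\bar\ell]\;\mathbb E_0[S^2\bar\ell]\le12\sigma^2\,\mathbb E_0[S^2\bar\ell].
$$

On $\{hR_*\le1\}$, inequalities (7) and (8) give $S^2\bar\ell\lesssim h^4R_*^4$.

For the complementary event, let $\nu$ be the first time at which $hR_{0,t}>1$. This is a bounded stopping time. Applying (7) at time $\nu-1$ gives $\ell_{\pm h,\nu}\le2e^2$, and hence

$$
\mathbb P_{\pm h}(\nu\le N)\le2e^2\,\mathbb P_0(\nu\le N).
$$

Since $S^2\le4$, the event $\{hR_*>1\}=\{\nu\le N\}$ contributes $\lesssim\mathbb P_0(hR_*>1)$ to $\mathbb E_0[S^2\bar\ell]$. We have shown that

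$$
1\lesssim\sigma^2\,\mathbb E_0\min\{h^{-2},h^2R_*^4\}.
$$

Sum over $h=5^{-j}\in[8\delta,\sigma]$. There are at least $\log_5(\sigma/\delta)-3$ such scales, and the minima sum to at most $3R_*^2$. Therefore $\log_5(\sigma/\delta)-3\lesssim\sigma^2\mathbb E_0N$. Together with (10), this proves the lower bound.

**Upper bound.** For a large absolute constant $A$, set

$$
\Lambda=1+\log_2K,\qquad L=\lceil\log_2(4\sigma/\delta)\rceil,
$$

$$
Q=\max\{1,\lceil\log_2(L/\Lambda)\rceil\},\qquad n_0=\lceil A\Lambda/\sigma^2\rceil,\qquad m_j=4^{-j}.
$$

We analyze one path $\kappa_0,\dots,\kappa_L$. Each correction uses a copy of an initial segment of this path. Abbreviate $d_\kappa=d_\kappa(\theta)$. The functions $d_\kappa(\cdot)$ are 1-Lipschitz, and every level-$j$ mean satisfies

$$
\mathbb E\|\bar Z-\theta\|^2\le\epsilon_j^2/16.\tag{12}
$$

The sets $\mathcal A_j=\{\kappa:d_\kappa\le\epsilon_j\}$ are nonempty and decrease with $j$. For $j\ge1$, let $E_j$ be the event that the test at level $j$ rejects. Call that test *stale* on the event $U_j=\{\kappa_{j-1}\notin\mathcal A_j\}$. Put $\pi_j=\mathbb P(E_j)+\mathbb P(U_j)$ and $\pi_0=1$.

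*Step 1: one test and one draw.* Suppose that $d_\kappa\le\epsilon_j$. By (12), each vote is against $\kappa$ with probability at most $1/16$. If the test has not accepted after $r$ votes, at least half of those votes were against $\kappa$. This has probability at most $2^r16^{-r/2}=2^{-r}$. The test therefore uses at most two votes on average and rejects with probability at most $2^{-Q}$.

Suppose instead that $d_\kappa\ge4\epsilon_j$. A favorable vote has probability $p\le\epsilon_j^2/(4d_\kappa^2)$. The gambler's ruin formula bounds the acceptance probability by

$$
\frac p{1-p}\le\frac{\epsilon_j^2}{2d_\kappa^2}\le\frac12 .
$$

It follows that $d_\kappa^2\,\mathbb P(\text{accept})\le16\epsilon_j^2$ for every $\kappa$.

A piece drawn at level $j$ satisfies $d_\kappa\le\epsilon_j+\|\bar Z-\theta\|$, so the conditional second moment of $d_\kappa$ is at most $2\epsilon_j^2$. Combining the cases of acceptance and rejection gives

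$$
\mathbb Ed_{\kappa_j}^2\le18\epsilon_j^2,\qquad \mathbb E\big[d_{\kappa_j}^2\mathbf 1\{d_{\kappa_j}>\epsilon_j\}\big]\le16\epsilon_j^2\pi_j.\tag{13}
$$

*Step 2: the number of draws.* Divide the levels $0,\dots,L$ into intervals, called epochs, according to the value of $\lfloor\log_2|\mathcal A_j|\rfloor$. There are at most $\Lambda$ epochs. Call $j$ *interior* if $j-1$ and $j+1$ lie in its epoch. At most $2\Lambda$ levels are not interior.

Consider a draw at an interior level $j$ whose epoch ends at $b$. With conditional probability at least $3/4$, its mean satisfies $\|\bar Z-\theta\|\le\epsilon_j/2$. The candidate set then contains $\mathcal A_b$ and is contained in $\mathcal A_{j-1}$. Since $|\mathcal A_b|\ge|\mathcal A_{j-1}|/2$, the draw lands in $\mathcal A_b$ with conditional probability at least $3/8$. Call such a draw *successful*.

After a successful draw, the next draw in the same epoch can only follow a rejection that is not stale. By Step 1, the expected number of these rejections is at most $L2^{-Q}\le\Lambda$. The expected number of successful draws is thus at most $2\Lambda$. The expected number of all draws is at most $2\Lambda+\frac83\cdot2\Lambda\le8\Lambda$.

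From the third stale test of a retained piece onward, we have $d_\kappa>4\epsilon_j$, so each test rejects with probability at least $1/2$. Each draw therefore leads to at most four stale tests in conditional expectation. Hence

$$
\sum_j\mathbb P(U_j)\le32\Lambda,\qquad \sum_j\pi_j\lesssim\Lambda.\tag{14}
$$

*Step 3: bias and variance.* The means used to form a correction are independent of its path, so the expectations of the corrections telescope. By (12) and (13), the bias is at most $2\mathbb Ed_{\kappa_L}+\epsilon_L/4\le9\epsilon_L$. Similarly, $V_0\lesssim\epsilon_0^2$.

Let $j\ge1$. Outside $E_j$, we have $\kappa_j=\kappa_{j-1}$. Taylor expansion about $\bar Z$ then gives $\|\Delta_j\|\le\frac M8\sum_l\|\bar Z_l-\bar Z\|^2$, which contributes $\lesssim M^2\epsilon_j^4$ to $V_j$.

On $E_j$, comparing every term with $\phi(\theta)$ gives

$$
\|\Delta_j\|\le2d_{\kappa_j}+2d_{\kappa_{j-1}}+\tfrac12\sum_l\|\bar Z_l-\theta\| .
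$$

The first and last terms use fresh samples, so their second moments on $E_j$ are $\lesssim\epsilon_j^2\mathbb P(E_j)$. For the middle term, (13) gives

$$
\mathbb E[d_{\kappa_{j-1}}^2\mathbf 1_{E_j}]\le\epsilon_{j-1}^2\big(\mathbb P(E_j)+16\pi_{j-1}\big).
$$

Thus $V_j\lesssim\epsilon_j^2(\pi_j+\pi_{j-1})+M^2\epsilon_j^4$. By (5) and (14),

$$
\operatorname{Var}\hat y\lesssim\epsilon_0^2\big(\Lambda+M^2\epsilon_0^2\big).
$$

Since $M\sigma\le1$, a sufficiently large $A$ makes the variance at most $\sigma^2/2$ and the bias at most $\delta/2$.

*Step 4: cost.* Put $U_0=\varnothing$. By Step 1,

$$
C_j\le n_j+\sum_{i\le j}n_i\big(3+Q\,\mathbb P(U_i)\big).
$$

Therefore

$$
\mathbb EN=\sum_j4^{-j}C_j\lesssim n_0\Big(L+Q\sum_i\mathbb P(U_i)\Big).
$$

If $Q=1$, the last sum is at most $L$. Otherwise $Q\Lambda\le2L$, and (14) applies. In both cases, $\mathbb EN\lesssim n_0L\lesssim\sigma^{-2}\Lambda L$. ∎

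### E. Proof of Theorem 4

**(i)** Fix an integer $L\ge1$. Put $\rho_j=2^{-j}$, $t_j=\lceil2^{(5j+3L)/4}\rceil$ and $Y_0=\mathrm{Pj}_{\mathcal B}(w)$. To generate $Y_j$ for $j\ge1$, take three independent copies of $Y(t_j)$ and return one member of a closest pair.

If two of the copies are within $s$ of $y^*$, then $\|Y_j-y^*\|\le3s$. By (9),

$$
\mathbb P(\|Y_j-y^*\|>3s)\le3\big(4/(t_js^2)\big)^2 .
$$

Integrating this tail gives

$$
b_j:=\mathbb E\big(\|Y_j-y^*\|-\rho_j\big)_+\lesssim t_j^{-2}\rho_j^{-3}\le2^{(j-3L)/2}.
$$

We also have $b_0=0$, because $\|Y_0-y^*\|\le1$.

Let $\Delta_j$ be the projection of $Y_j-Y_{j-1}$ onto the ball of radius $3\rho_j$ about the origin. Select $j\in\{1,\dots,L\}$ with probability $\rho_j$ and return $Y_0+\Delta_j/\rho_j$. With the remaining probability, return $Y_0$. The error is always at most $4$.

Since $3\rho_j=\rho_j+\rho_{j-1}$, the projection changes $Y_j-Y_{j-1}$ by at most $b_j+b_{j-1}$ in expected norm. The bias is therefore at most

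$$
\rho_L+2\sum_{j\le L}b_j\lesssim2^{-L}.
$$

The cost is at most $6\sum_j\rho_jt_j\lesssim2^L$. Choosing $2^L$ to be of order $1/\delta$, with a sufficiently large constant, proves (i).

**(ii)** Project the output onto $[-2B,2B]$. This changes it only when $|\hat y-y^*|>B$, and then by at most $|\hat y-y^*|$. By the Cauchy–Schwarz inequality, the new solver has bias at most $\delta'=\delta+\sigma\sqrt\eta$.

Let $C$ be its cost, which we may assume finite. Apply Lemma 1 with $u=0$ and $h=8\delta'\le\frac12$:

$$
h/2\le D_h^2m(0)\le600\cdot2B\cdot h^2\cdot7C .
$$

Hence $C\gtrsim1/(B\delta')$. ∎
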